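# Bandit optimization of smooth functions: Minimax regret and the price of an adaptive adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of minimizing a $\beta$-smooth function of $d$ variables from $T$ noisy evaluations is known to grow like $T^{(\beta+d)/(2\beta+d)}$, up to logarithmic factors. Beyond Lipschitz smoothness, the available upper and lower bounds differ by such factors, both for Hölder classes and for Matérn kernel bandits.

We close this gap for every $\beta>0$ and $d\ge1$. For both classes, the minimax regret is of order exactly $T^{(\beta+d)/(2\beta+d)}$, even if an oblivious adversary changes the function in every round. Against an adaptive adversary, the minimax regret over a Hölder class is larger by a factor of order exactly $(\log T)^{\beta/(2\beta+d)}$. We also find the exact dependence on the confidence level. One polynomial-time algorithm, suitably tuned, attains all these rates, and it requires only that the noise have bounded variance.

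## 1 Introduction

Many learning tasks, including pricing, dose finding and the tuning of algorithms, require choosing a continuous parameter repeatedly while seeing only the noisy outcome of each choice. The continuum-armed bandit (Agrawal, 1995; Kleinberg, 2004) is the basic model for these tasks. Its kernel version (Srinivas et al., 2010) is the standard frequentist model of Bayesian optimization.

For Hölder smoothness $\beta\le1$, the problem reduces to a finite-armed bandit on a grid. The minimax strategies of Audibert and Bubeck (2010) then give expected regret $O(T^{(\beta+d)/(2\beta+d)})$ in stochastic and oblivious environments; see also Hadiji (2019). For $\beta>1$, this reduction wastes the extra smoothness. Liu, Wang and Singh (2021) recovered the right exponent by running a misspecified linear bandit in each cell of a partition, at the cost of logarithmic factors. Related bounds appear in Wang, Balakrishnan and Singh (2018) and Singh (2021).

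The picture for the Matérn kernel with smoothness $\nu=\beta$ is similar. Scarlett, Bogunovic and Cevher (2017) proved the lower bound $T^{(\beta+d)/(2\beta+d)}$, and Cai and Scarlett (2021) strengthened it by a factor $(\log(1/\delta))^{\beta/(2\beta+d)}$ at confidence $1-\delta$. Salgia, Vakili and Zhao (2021) and Li and Scarlett (2022), among others, matched the exponent with additional powers of $\log T$.

These factors have a concrete source. At the critical scale $h$, there are $h^{-d}$ cells to compare. When $\beta>1$, identifying the best cell is not enough: the learner needs about $\log T$ further binary digits to locate a good point inside it. Generic analyses charge each digit for all $h^{-d}$ cells. We ask whether this cost is real, and whether the answer depends on how the functions are chosen.

### 1.1 Contributions

We determine the minimax regret over Hölder classes up to constants, in expectation and at every confidence level $1-\delta\ge 7/8$, for stochastic, oblivious and adaptive environments. In the first two, no power of $\log T$ appears, and the same holds for Matérn classes. To our knowledge, this is new for Hölder smoothness $\beta>1$ and Matérn smoothness $\nu\ge1$, even in the stochastic case. We make no claim to the polynomial exponent.

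The algorithm learns the digits of the best point with a separate learning rate for each digit. Its main feature is that, beyond the critical scale, *finer digits are estimated from coarser polynomial fits*. A fine digit compares two nearby points, so most of the approximation error cancels in the comparison. The number of parameters needed for a digit therefore decreases geometrically on both sides of the critical scale, and the costs are summable.

For adaptive environments, we show that a logarithm is unavoidable at every smoothness level. The adversary hides many good cells and withdraws each one after the learner has visited it often enough. To avoid large regret, the learner must find all of them.

### 1.2 Other related work

Our algorithm combines the idea above with several known devices. Hierarchies of exponential weights with level-dependent rates come from algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017) and nested bandits (Martin et al., 2022). Least-squares loss estimates with a leverage bonus come from linear bandits (Dani, Hayes and Kakade, 2007; Bartlett et al., 2008). Passing bonuses up a decision tree to offset the variance along the comparator's path follows Luo, Wei and Lee (2021).

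Adversarial kernel bandits were studied by Chatterji, Pacchiano and Bartlett (2019) and Takemori and Sato (2021). Paquier et al. (2026) analyze gradient-free minimization through the sup-norm error of a local polynomial estimator under passive sampling. Our stochastic lower bound is the standard change-of-measure argument, as in Cai and Scarlett (2021), and is included for completeness. The adaptive lower bound is related to the logarithmic cost of recovering an entire support by adaptive sensing (Castro, 2014; Malloy and Nowak, 2014).

### 1.3 Organization

Section 2 defines the problem. Section 3 states the minimax rates and describes the algorithm. Section 4 proves the lower bounds, and Section 5 discusses what remains open. The analysis of the algorithm is in the Appendix.

## 2 Problem setup

### 2.1 Notation

Let $\Omega=[0,1]^d$. Let $\mathcal D_j$, $j\ge0$, be the nested partitions of $\Omega$ into $2^{jd}$ dyadic cubes of side $2^{-j}$. Each cube in $\mathcal D_{j-1}$ has $2^d$ children in $\mathcal D_j$. Write $\operatorname{osc}_S f=\sup_S f-\inf_S f$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,L,\sigma$ and, where relevant, the kernel. For $u>0$, put
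$$
\rho_T(u)=T\Big(1\wedge\frac uT\Big)^{\frac{\beta}{2\beta+d}} .
$$

### 2.2 Model and data

In round $t=1,\dots,T$, the environment chooses a loss function $f_t$ from a known class $\mathcal F$. Without seeing it, the learner chooses a possibly random point $X_t\in\Omega$ and observes
$$
Y_t=f_t(X_t)+\xi_t .
$$
Given the past, $f_t$ and $X_t$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. The noise law is part of the environment. We write $\mathbb E_t$ for expectation given the past and $f_t$, before $X_t$ is drawn.

An environment is *stochastic* if $f_1=\dots=f_T$ is a fixed function. It is *oblivious* if the sequence $(f_t)$ is fixed in advance, and *adaptive* if $f_t$ may depend on $(X_s,Y_s)_{s<t}$.

### 2.3 Regret

Define
$$
R_T(x)=\sum_{t=1}^T\big[f_t(X_t)-f_t(x)\big],\qquad R_T=\sup_{x\in\Omega}R_T(x).
$$
For each type $e\in\{\mathrm{sto},\mathrm{obl},\mathrm{ada}\}$, the minimax expected regret and the minimax quantile are
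$$
V_T^e=\inf_{\text{learner}}\sup_{\text{env}}\mathbb E R_T,\qquad
V_T^e(\delta)=\inf_{\text{learner}}\inf\Big\{r:\sup_{\text{env}}\mathbb P(R_T>r)\le\delta\Big\},
$$
where the suprema run over environments of type $e$. Both are nondecreasing as $e$ goes from stochastic to oblivious to adaptive.

### 2.4 Basic definitions

**Definition 1 (Hölder class).** Let $r=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the functions on $\Omega$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.

**Definition 2 (Matérn class).** The class $\mathcal M(\beta,L)$ is the ball of radius $L$ in the reproducing kernel Hilbert space on $\Omega$ of a fixed Matérn kernel with smoothness $\nu=\beta$.

This space consists of the restrictions to $\Omega$ of functions in the Sobolev space $H^{\beta+d/2}(\mathbb R^d)$, and its norm is equivalent to the smallest Sobolev norm of an extension (Wendland, 2005, Chapter 10).

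**Definition 3 (Local approximability).** The class $\mathcal A(\beta,L)$ consists of the continuous functions $f$ with $\|f\|_\infty\le L$ that have the following property. For every $j\ge0$ and $Q\in\mathcal D_j$, there is a polynomial $P_Q$ of degree at most $\lceil\beta\rceil$ with $\sup_Q|f-P_Q|\le L2^{-j\beta}$.

Both $\mathcal H(\beta,L)$ and $\mathcal M(\beta,L)$ lie in $\mathcal A(\beta,CL)$ for a constant $C$. The first inclusion is Taylor's theorem, and the second is proved in Appendix B.

## 3 Minimax regret

**Theorem 1 (Minimax regret of smooth bandits).** *Fix $d\ge1$ and $\beta,L,\sigma>0$. The following hold uniformly over $T\ge2$ and $0<\delta\le1/8$.*

*(i) For $\mathcal F=\mathcal H(\beta,L)$ or $\mathcal F=\mathcal M(\beta,L)$,*
$$
V_T^{\rm sto}\asymp V_T^{\rm obl}\asymp T^{\frac{\beta+d}{2\beta+d}},\qquad
V_T^{\rm sto}(\delta)\asymp V_T^{\rm obl}(\delta)\asymp\rho_T\big(\log(1/\delta)\big).
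$$

*(ii) For $\mathcal F=\mathcal H(\beta,L)$,*
$$
V_T^{\rm ada}\asymp T^{\frac{\beta+d}{2\beta+d}}(\log T)^{\frac{\beta}{2\beta+d}},\qquad
V_T^{\rm ada}(\delta)\asymp\rho_T\big(\log(T/\delta)\big).
$$

*All the upper bounds hold for the larger class $\mathcal A(\beta,L)$.*

Thus, letting the function change arbitrarily costs only a constant factor. Over a Hölder class, the logarithm appears when the changes can react to the learner. The lower bounds use Gaussian noise, so heavy tails with bounded variance do not affect the rates, even at high confidence.

**Remark 1.** Adversarial bandits are often studied without noise. For Hölder classes, the oblivious and adaptive statements remain true when $\sigma=0$; see Section 4.4.

**Remark 2.** In a stochastic environment, returning one of $X_1,\dots,X_T$ uniformly at random gives expected optimization error $O(T^{-\beta/(2\beta+d)})$. This improves on the bound $(T/\log T)^{-\beta/(2\beta+d)}$ obtained by minimizing an estimate that is optimal in the sup-norm.

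### 3.1 A minimax-optimal algorithm

Let $\mathcal F=\mathcal A(\beta,L)$. After rescaling the observations, we may assume $L^2+\sigma^2\le1$. Then $|f_t|\le1$ and $\mathbb E_t[Y_t^2\mid X_t]\le1$.

The algorithm takes a confidence parameter $u\in[1,T)$. Set
$$
\gamma=\frac{\beta\wedge1}{2},\qquad \theta=\frac{\gamma}{2\beta},\qquad
J=\Big\lceil\frac{\log_2(T/u)}{2\beta+d}\Big\rceil,\qquad K=\lceil J\beta/\gamma\rceil .
$$
Level $J$ is the critical scale. The learner plays on the finer grid $\Lambda$ of centers of the cubes in $\mathcal D_K$. For $j=1,\dots,K$, define
$$
a_j=\begin{cases}j-1,&j\le J,\\ J-\lfloor\theta(j-J)\rfloor,&j>J,\end{cases}
\qquad
\varepsilon_j=\begin{cases}0,&j\le J,\\ C_0\,2^{-\beta a_j-\gamma(j-1-a_j)},&j>J,\end{cases}
$$
where $C_0$ is the constant in Lemma 1 of the Appendix. Since $\theta(K-J)\le J/2$, we have $0\le a_j\le j-1$.

The cubes in $\mathcal D_{a_j}$ are called the *blocks* of level $j$, and $B_j(x)$ denotes the block containing $x$. The number of blocks and the learning rate of level $j$ are
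$$
n_j=2^{da_j},\qquad \eta_j=\sqrt{\frac{u}{Tn_j}} .
$$
The blocks shrink as $j$ approaches $J$, and then grow again.

#### 3.1.1 Pooled polynomial estimates

Fix a strictly positive probability vector $p$ on $\Lambda$. For a function $g$ on $\Lambda$, let $A_jg(x)$ be its $p$-weighted average over the cube of $\mathcal D_j$ containing $x$. Thus $A_0g$ is the mean of $g$, $A_Kg=g$, and $A_j-A_{j-1}$ is an orthogonal projection in $L^2(p)$. The current loss $f$ decomposes as
$$
f-A_0f=\sum_{j=1}^K g_j,\qquad g_j=(A_j-A_{j-1})f. \tag{3.1}
$$
We estimate each $g_j$ separately. For a block $B$ of level $j$, let
$$
W_{j,B}=\{(A_j-A_{j-1})(P\,1_B)\}.
$$
Here $P$ ranges over all functions if $j\le J$, and over polynomials of degree at most $\lceil\beta\rceil$ if $j>J$. Since $a_j\le j-1$, the functions in $W_{j,B}$ vanish outside $B$. In both cases,
$$
\dim W_{j,B}\le D:=2^d\vee\binom{\lceil\beta\rceil+d}{d}.
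$$

Let $(e_i)$ be an $L^2(p)$-orthonormal basis of $W_j=\bigoplus_BW_{j,B}$. Define the projection kernel and the leverage by
$$
\Pi_j(x,y)=\sum_ie_i(x)e_i(y),\qquad \lambda_j(x)=\Pi_j(x,x).
$$
The uncertainty at level $j$ is measured by
$$
v_j(x)=1\wedge\Big[\eta_j\lambda_j(x)+\varepsilon_j\sqrt{p(B_j(x))\,\lambda_j(x)}\Big]. \tag{3.2}
$$
After drawing $X\sim p$ and observing $Y$, we estimate $g_j$ by
$$
\hat g_j(x)=1_{\{v_j(x)<1\}}\operatorname{clip}_{1/\eta_j}\big(\Pi_j(x,X)\,Y\big), \tag{3.3}
$$
where $\operatorname{clip}_c$ is the projection onto $[-c,c]$. Finally, define the exploration bonus
$$
b=\sum_{j=1}^Kb_j,\qquad b_j=3v_j+7A_{j-1}v_j. \tag{3.4}
$$
It satisfies $0\le b\le10K$. The functions $v_j$, $\hat g_j$ and $A_jb$ are constant on each cube of $\mathcal D_j$.

#### 3.1.2 Exponential weights on the dyadic tree

Every cube of level less than $K$ keeps a probability vector on its children, initially uniform. Round $t$ proceeds as follows.

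**Step 1.** Starting from $\Omega$, descend the tree using these probabilities. Let $p_t$ be the resulting distribution on $\Lambda$. Play $X_t\sim p_t$ and observe $Y_t$.

**Step 2.** Compute (3.2)–(3.4) with $(p,X,Y)=(p_t,X_t,Y_t)$.

**Step 3.** For each $j=1,\dots,K$ and each $S\in\mathcal D_j$, multiply the probability that the parent of $S$ assigns to $S$ by
$$
\exp\big(-\eta_j[\hat g_j(S)-A_jb(S)]\big).
$$
Then renormalize within each parent.

A round takes $O(K|\Lambda|)$ arithmetic operations, and $|\Lambda|=2^{Kd}\lesssim T^{2(\beta\vee1)}$.

**Theorem 2 (Minimax upper bound).** *There is a constant $C$ such that, for every $1\le u<T$ and every adaptive environment with losses in $\mathcal A(\beta,L)$, the algorithm satisfies*
$$
\max_{x\in\Lambda}\ \mathbb E\exp\Big(\frac{u\,R_T(x)}{C\rho_T(u)}\Big)\le e^u,
\qquad
R_T\le\max_{x\in\Lambda}R_T(x)+C\rho_T(u). \tag{3.5}
$$

The proof is in Appendix A. We now deduce the upper bounds in Theorem 1. If the value of $u$ chosen below is at least $T$, the trivial bound $R_T\lesssim T=\rho_T(u)$ suffices.

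In an oblivious environment, a maximizer of $R_T(x)$ over $\Lambda$ can be fixed in advance, because it minimizes $\sum_tf_t(x)$. Markov's inequality applied to (3.5) gives
$$
\mathbb P\big(R_T>3C\rho_T(u)\big)\le e^{-u},
$$
and Jensen's inequality gives $\mathbb ER_T\le2C\rho_T(u)$. Take $u=\log(1/\delta)$ and $u=1$, respectively.

In an adaptive environment, summing (3.5) over $\Lambda$ gives
$$
\mathbb E\exp\Big(\frac{u\max_{x\in\Lambda} R_T(x)}{C\rho_T(u)}\Big)\le|\Lambda|e^u .
$$
Since $\log|\Lambda|\lesssim\log T$, the same two inequalities give the claimed bounds with $u=\log(T/\delta)$ and $u=\log(8T)$, respectively.

## 4 Proof of main results

It remains to prove the lower bounds in Theorem 1.

**Theorem 3 (Minimax lower bound).** *Let the noise be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. There are constants $c_1>0$ and $T_0$ such that the following hold for every learner.*

*(i) For $T\ge2$ and $\delta\le1/8$, some stochastic environment with loss in $\mathcal H(\beta,L)\cap\mathcal M(\beta,L)$ satisfies*
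$$
\mathbb P\big(R_T\ge c_1\rho_T(\log(1/\delta))\big)>\delta .
$$

*(ii) For $T\ge T_0$, some mixture of adaptive environments with losses in $\mathcal H(\beta,L)$ satisfies*
$$
\mathbb P\big(R_T\ge c_1\rho_T(\log T)\big)\ge\tfrac9{10},\qquad \mathbb ER_T\ge c_1\rho_T(\log T).
$$

In a stochastic environment $R_T\ge0$, so (i) with $\delta=1/8$ also bounds the expected regret from below. Each bound for a mixture in (ii) holds for at least one of its components. The adaptive quantile bound follows by combining (i) and (ii), since
$$
\rho_T(\log(T/\delta))\asymp\rho_T(\log T)\vee\rho_T(\log(1/\delta)).
$$
For $T<T_0$, all the rates are of constant order and (i) suffices. Hence Theorems 2 and 3 imply Theorem 1.

### 4.1 Construction of the loss functions

Fix a $C^\infty$ function $\phi:\mathbb R^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals $1$ at the center of $\Omega$. For an integer $k\ge1$, partition $\Omega$ into $M=k^d$ equal cubes $Q_i$ with lower corners $z_i$. Set
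$$
\phi_i(x)=\phi\big(k(x-z_i)\big),\qquad \Delta=ck^{-\beta},
$$
where $c>0$ is a small constant.

The supports of the $\phi_i$ are disjoint. For any index set $I$, the derivatives of order $l$ of $-\Delta\sum_{i\in I}\phi_i$ are therefore $O(ck^{l-\beta})$. Interpolating between orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ shows that this function lies in $\mathcal H(\beta,L)$ for small $c$. A change of variables in the Fourier integral gives
$$
\|\Delta\phi_i\|_{H^{\beta+d/2}}\le c\|\phi\|_{H^{\beta+d/2}},
$$
so each single function $-\Delta\phi_i$ also lies in $\mathcal M(\beta,L)$ for small $c$.

Let $N_i(t)$ be the number of plays in $Q_i$ during the first $t$ rounds.

### 4.2 A fixed function

*Proof of Theorem 3(i).* Put $u=\log(1/\delta)$ and $k=\lceil4(1\vee T/u)^{1/(2\beta+d)}\rceil$, and take $c\le\sigma/2$. Then $M\ge4$ and $T\Delta\asymp\rho_T(u)$.

Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the transcript under the losses $0$ and $-\Delta\phi_i$. Choose $i$ with $\mathbb E_0N_i(T)\le T/M$, and let $\mathcal E=\{N_i(T)\le T/2\}$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1/2$. By data processing and the chain rule,
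$$
\frac12\log\frac1{\mathbb P_i(\mathcal E)}-\log2
\le \mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{T\Delta^2}{2M\sigma^2}\le\frac u8 .
$$
Thus $\mathbb P_i(\mathcal E)\ge\delta^{1/4}/4\ge1.1\,\delta$. On $\mathcal E$, the regret under $-\Delta\phi_i$ is at least $T\Delta/2$. ∎

### 4.3 An adaptive adversary

*Proof of Theorem 3(ii).* Put $k=\lceil(T/\log T)^{1/(2\beta+d)}\rceil$ and $n=\lceil2T/M\rceil$. Then $T\Delta\asymp\rho_T(\log T)$. For large $T$, we have $n\le3T/M$, $n\Delta^2\le3c^2\log T$ and $\log M\asymp\log T$. We may therefore choose $c$ so small that
$$
\exp(n\Delta^2/\sigma^2)\le M^{1/8}. \tag{4.1}
$$
Draw independent Bernoulli variables $\omega_1,\dots,\omega_M$ with mean $M^{-1/2}$, and let
$$
f_t=-\Delta\sum_{i=1}^M\omega_i\,1_{\{N_i(t-1)<n\}}\,\phi_i .
$$
Call a cell *good* if $\omega_i=1$. We show that, with high probability, some good cell is visited fewer than $n$ times.

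Define $\mu_{t,i}=-\Delta\phi_i(X_t)1_{\{N_i(t-1)<n\}}$. This is a function of the transcript, and $\sum_t\mu_{t,i}^2\le n\Delta^2$. In each round, at most one $\mu_{t,i}$ is nonzero. The learner's sampling rule does not depend on $\omega$, so the likelihood of $\omega$ is proportional to $\prod_i\Gamma_i^{\omega_i}$, where
$$
\Gamma_i=\exp\Big(\sum_t\frac{\mu_{t,i}Y_t}{\sigma^2}-\sum_t\frac{\mu_{t,i}^2}{2\sigma^2}\Big).
$$
Given the transcript, the $\omega_i$ are therefore independent, and the odds that $\omega_i=1$ are at least $M^{-1/2}\Gamma_i$.

Whenever $\mu_{t,i}\ne0$, we have $Y_t=\omega_i\mu_{t,i}+\xi_t$. Hence
$$
\Gamma_i^{-1}=\exp\Big(-\sum_t\frac{\mu_{t,i}\xi_t}{\sigma^2}-\sum_t\frac{\mu_{t,i}^2}{2\sigma^2}\Big)\exp\Big((1-\omega_i)\sum_t\frac{\mu_{t,i}^2}{\sigma^2}\Big).
$$
The first factor is the terminal value of a martingale with mean one. The second is at most $M^{1/8}$ by (4.1). Markov's inequality gives $\mathbb P(\Gamma_i<M^{-1/4})\le M^{-1/8}$. Consequently, with probability at least $1-4M^{-1/8}$, at most $M/4$ cells have $\Gamma_i<M^{-1/4}$.

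At most $T/n\le M/2$ cells are visited $n$ times or more. On the preceding event, at least $M/4$ cells therefore satisfy both $N_i(T)<n$ and $\Gamma_i\ge M^{-1/4}$. The transcript determines these cells, and each is good with posterior probability at least $M^{-3/4}/2$. The posterior probability that none of them is good is at most $\exp(-M^{1/4}/8)$.

Finally, $f_t(X_t)\ne0$ in at most $n\sum_i\omega_i$ rounds. This number exceeds $T/2$ with probability at most $6M^{-1/2}$.

So, with probability tending to one, there is a point $x^*$ with $f_t(x^*)=-\Delta$ for all $t$, while $f_t(X_t)=0$ in at least $T/2$ rounds. On this event $R_T\ge T\Delta/2$. Since $R_T\ge-T\Delta$ always, both claims follow for large $T$. ∎

### 4.4 Adversaries without noise

To prove Remark 1, we move the noise into the losses, as in Gerchinovitz and Lattimore (2016). Run either construction with $\sigma=1$, draw the $\xi_t$ in advance, and use the noiseless losses
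$$
\tilde f_t=c'\tanh(f_t+\xi_t).
$$
All derivatives of $\tanh$ are bounded, so $\tilde f_t\in\mathcal H(\beta,L)$ for small $c'$. Observing $\tilde f_t(X_t)$ is equivalent to observing $Y_t$. The first construction becomes a mixture of oblivious environments.

On the events found above, the regret against the center of the hidden cell is nonnegative in every round. For fixed $A$, it is $\gtrsim\Delta$ in each round with $f_t(X_t)=0$ and $|\xi_t|\le A$. For large $A$, the probability that $|\xi_t|>A$ in more than $T/4$ rounds is at most
$$
2^T\,\mathbb P(|\xi_1|>A)^{T/4}\le e^{-5T}.
$$
By monotonicity in $\delta$, we may assume $\log(1/\delta)\le2T$, and then $e^{-5T}<0.1\,\delta$. This proves the quantile lower bounds. The bounds in expectation follow because the regret is nonnegative in the first construction and at least $-c'T\Delta$ in the second. Theorem 2 already covers $\sigma=0$.

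## 5 Discussion

We have determined the order of the minimax regret for Hölder bandits in all three environments, and for Matérn bandits in stochastic and oblivious environments.

One case remains open. For a Matérn class and an adaptive adversary, our bounds place the expected regret between $\rho_T(1)$ and $\rho_T(\log T)$. The construction in Section 4.3 does not apply, because a Hilbert ball cannot hold many bumps of full height at once. In addition, our constants grow quickly with $d$ and $\beta$, and the algorithm needs to know $\beta$ and upper bounds on $L$ and $\sigma$.

## Appendix A. Proof of Theorem 2

We keep the normalization $L^2+\sigma^2\le1$.

### A.1 Technical lemmas

The first lemma shows that the error of a coarse polynomial fit varies little across a fine cube.

**Lemma 1.** *There is a constant $C_0=C_0(d,\beta)$ with the following property. If $f\in\mathcal A(\beta,1)$, $a\le j$, $B\in\mathcal D_a$, $S\in\mathcal D_j$ and $S\subseteq B$, then*
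$$
\operatorname{osc}_S(f-P_B)\le C_02^{-\beta a-\gamma(j-a)},\qquad \operatorname{osc}_Sf\le C_02^{-\gamma j}.
$$

*Proof.* By equivalence of norms and scaling, a polynomial $P$ of degree at most $\lceil\beta\rceil$ satisfies
$$
\operatorname{osc}_SP\lesssim2^{-(j-i)}\sup_Q|P|\qquad\text{whenever }S\subseteq Q\in\mathcal D_i. \tag{A.1}
$$
Let $B=Q_a\supset\dots\supset Q_j=S$ be the chain of dyadic cubes from $B$ to $S$, and write
$$
f-P_B=(f-P_S)+\sum_{i=a+1}^j(P_{Q_i}-P_{Q_{i-1}}).
$$
The first term is bounded by $2^{-j\beta}$ on $S$. The $i$-th summand is $O(2^{-i\beta})$ on $Q_i$. Since $\gamma\le1$ and $\gamma<\beta$, (A.1) gives
$$
\operatorname{osc}_S(f-P_B)\lesssim\sum_{i=a}^j2^{-\beta i-\gamma(j-i)}\lesssim2^{-\beta a-\gamma(j-a)}.
$$
For the second claim, take $a=0$ and apply (A.1) to $P_\Omega$, which is bounded by $2$ on $\Omega$. ∎

The next two lemmas concern a single round. We omit its index from $f$, $p$, $X$, $Y$ and the quantities built from them.

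**Lemma 2.** *For every $j$ and every $x\in\Lambda$,*
$$
|\mathbb E_t\hat g_j(x)-g_j(x)|\le\varepsilon_j+2v_j(x),\qquad \eta_j\,\mathbb E_t\hat g_j(x)^2\le v_j(x).
$$
*Moreover, $A_0v_j\le D\eta_jn_j+\sqrt D\,\varepsilon_j$.*

*Proof.* The kernel $\Pi_j(x,y)$ vanishes unless $x$ and $y$ lie in the same block. It also satisfies
$$
\sum_yp(y)\Pi_j(x,y)^2=\lambda_j(x),\qquad\sum_{x\in B}p(x)\lambda_j(x)=\dim W_{j,B}\le D. \tag{A.2}
$$

If $v_j(x)=1$, then $\hat g_j(x)=0$, and the first two claims follow from $|g_j|\le2$.

Suppose that $v_j(x)<1$, and put $G=\Pi_j(x,X)Y$. By (A.2), $\mathbb E_tG^2\le\lambda_j(x)$, which proves the second claim. Clipping changes $G$ by at most $\eta_jG^2$, so
$$
|\mathbb E_t\hat g_j(x)-\mathbb E_tG|\le\eta_j\lambda_j(x). \tag{A.3}
$$
Let $\Pi_j$ also denote the orthogonal projection onto $W_j$. Since $W_j$ lies in the range of $A_j-A_{j-1}$,
$$
\mathbb E_tG=\Pi_jf(x)=\Pi_jg_j(x).
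$$

We can write $g_j=w+r$ with $w\in W_j$ and $\|r\|_\infty\le\varepsilon_j$. For $j\le J$, take $r=0$. For $j>J$, take
$$
r=(A_j-A_{j-1})\Big(f-\sum_{B\in\mathcal D_{a_j}}P_B1_B\Big).
$$
Each value of $r$ is a difference of two averages of $f-P_B$ inside one cube of $\mathcal D_{j-1}$, so Lemma 1 bounds it by $\varepsilon_j$. By Cauchy–Schwarz on the block $B_j(x)$,
$$
|\Pi_jg_j(x)-g_j(x)|=|\Pi_jr(x)-r(x)|\le\varepsilon_j\sqrt{p(B_j(x))\lambda_j(x)}+\varepsilon_j .
$$
Together with (A.3), this proves the first claim.

Finally, (A.2) gives $A_0\lambda_j\le Dn_j$, and
$$
\sum_xp(x)\sqrt{p(B_j(x))\lambda_j(x)}\le\Big(\sum_Bp(B)\dim W_{j,B}\Big)^{1/2}\le\sqrt D .
$$
These two bounds prove the last claim. ∎

**Lemma 3.** *Fix $x\in\Lambda$, and let*
$$
Z_j=\hat g_j(x)-A_{j-1}\hat g_j(x)+2\eta_jA_{j-1}(\hat g_j^2)(x).
$$
*Then*
$$
\mathbb E_t\exp\Big(\frac{\eta_j}4\big[Z_j-g_j(x)-2\varepsilon_j-b_j(x)\big]\Big)\le1 .
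$$

*Proof.* Write $v=v_j(x)$ and $\bar v=A_{j-1}v_j(x)$. Since $A_{j-1}g_j=0$, Lemma 2 gives
$$
\mathbb E_tZ_j\le g_j(x)+2\varepsilon_j+2v+4\bar v .
$$
Since $|\hat g_j|\le1/\eta_j$,
$$
|Z_j|\le|\hat g_j(x)|+3A_{j-1}|\hat g_j|(x)\le4/\eta_j .
$$
Cauchy–Schwarz then gives $Z_j^2\le4[\hat g_j(x)^2+3A_{j-1}(\hat g_j^2)(x)]$. With $s=\eta_j/4$, Lemma 2 yields $s\,\mathbb E_tZ_j^2\le v+3\bar v$. Using $e^z\le1+z+z^2$ for $z\le1$, we obtain
$$
\mathbb E_te^{sZ_j}\le\exp\big(s[g_j(x)+2\varepsilon_j+3v+7\bar v]\big).
$$
The claim follows from (3.4). ∎

**Lemma 4.** *The parameters satisfy*
$$
\sum_{j=1}^K\sqrt{uTn_j}+T\sum_{j=1}^K\varepsilon_j+K^3\sqrt{uT}+T2^{-\gamma K}\lesssim\rho_T(u).
$$

*Proof.* The choice of $J$ gives $T2^{-J\beta}\asymp\sqrt{uT2^{Jd}}\asymp\rho_T(u)$.

For every $j$, we have $n_j\lesssim2^{Jd}2^{-\theta d|j-J|}$. The first sum is therefore bounded by a geometric series of order $\sqrt{uT2^{Jd}}$.

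For $j=J+l$ with $l\ge1$, we have $a_j\ge J-\theta l$ and $j-1-a_j\ge l-1$. Since $\theta\beta=\gamma/2$, it follows that $\varepsilon_j\lesssim2^{-J\beta}2^{-\gamma l/2}$. This bounds the second sum.

The last two terms are bounded using $K^3\lesssim J^3\lesssim2^{Jd/2}$ and $\gamma K\ge J\beta$. ∎

### A.2 Completing the proof

We restore the round index $t$ and fix $x\in\Lambda$.

**Regret at one node.** Consider exponential weights on $N$ actions, with rate $\eta$ and uniform initial vector $q_1$. For any loss vectors with $\eta\ell_t\ge-1$ and any action $i$, we have the standard bound
$$
\sum_t\big[\langle q_t,\ell_t\rangle-\ell_t(i)\big]\le\frac{\log N}\eta+\eta\sum_t\langle q_t,\ell_t^2\rangle. \tag{A.4}
$$
It follows by telescoping the logarithm of the total weight and using $e^{-z}\le1-z+z^2$ for $z\ge-1$. It holds for every realization of the losses.

Apply (A.4) at the cube of $\mathcal D_{j-1}$ containing $x$, and compare with its child containing $x$. A constant shift of the losses does not change the update, so we may take
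$$
\ell_t=\hat g_{t,j}+10K-A_{t,j}b_t .
$$
Then $\eta_j\ell_t\ge-1$ and $\ell_t^2\le2\hat g_{t,j}^2+200K^2$. Rearranging (A.4) gives
$$
\sum_t(A_{t,j}-A_{t,j-1})b_t(x)\le\frac d{\eta_j}+200K^2\eta_jT+\sum_tZ_{t,j}. \tag{A.5}
$$

**Summing over levels.** For $j\ge1$, define
$$
U_j=\sum_t\big[Z_{t,j}-g_{t,j}(x)-2\varepsilon_j-b_{t,j}(x)\big].
$$
Substitute this into (A.5) and sum over $j$. The left side telescopes to $\sum_t[b_t(x)-A_{t,0}b_t]$. On the right side, the terms $g_{t,j}(x)$ sum to $f_t(x)-A_{t,0}f_t$ by (3.1), and the terms $b_{t,j}(x)$ sum to $b_t(x)$. The bonus at $x$ cancels, leaving
$$
\sum_t\big[A_{t,0}f_t-f_t(x)\big]\le\sum_tA_{t,0}b_t+\sum_{j=1}^K\Big(\frac d{\eta_j}+200K^2\eta_jT+2T\varepsilon_j+U_j\Big). \tag{A.6}
$$
By Lemma 2,
$$
A_{t,0}b_t\le10\sum_{j=1}^K\big(D\eta_jn_j+\sqrt D\,\varepsilon_j\big).
$$
Also $T\eta_jn_j=u/\eta_j=\sqrt{uTn_j}$ and $\eta_jT\le\sqrt{uT}$. Since $u\ge1$, Lemma 4 bounds the right side of (A.6), apart from the $U_j$, by $O(\rho_T(u))$.

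Set $\eta_0=\sqrt{u/T}$ and
$$
U_0=\sum_t\big[f_t(X_t)-A_{t,0}f_t\big]-\eta_0T/8 .
$$
We have shown that, for a constant $C$,
$$
R_T(x)\le C\rho_T(u)+U,\qquad U=\sum_{j=0}^KU_j. \tag{A.7}
$$

**The random term.** Iterating Lemma 3 over the rounds gives $\mathbb Ee^{\eta_jU_j/4}\le1$ for $j\ge1$. Hoeffding's lemma gives the same bound for $j=0$. Let $H=\sum_{j=0}^K4/\eta_j$. By convexity of the exponential function,
$$
\mathbb Ee^{U/H}\le\sum_{j=0}^K\frac{4}{\eta_jH}\,\mathbb Ee^{\eta_jU_j/4}\le1 .
$$
After enlarging $C$, Lemma 4 gives $uH\le C\rho_T(u)$. Jensen's inequality then yields
$$
\mathbb E\exp\Big(\frac{uU}{C\rho_T(u)}\Big)\le1 .
$$
With (A.7), this proves the first inequality in (3.5).

For the second inequality, replace any point of $\Omega$ by the center of its cube in $\mathcal D_K$. By Lemmas 1 and 4, its cumulative loss changes by at most $C_0T2^{-\gamma K}\lesssim\rho_T(u)$. ∎

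## Appendix B. Local approximability of the Matérn class

Let $f\in\mathcal M(\beta,L)$. It has an extension whose Fourier transform $F$ satisfies
$$
\int|F(\zeta)|^2(1+|\zeta|^2)^{\beta+d/2}\,d\zeta\lesssim L^2 .
$$
Put $m=\lceil\beta\rceil$ and $R=2^j$. Cauchy–Schwarz gives
$$
\int|F|\lesssim L,\qquad\int_{|\zeta|>R}|F|\lesssim LR^{-\beta},\qquad\int_{|\zeta|\le R}|\zeta|^{m+1}|F|\lesssim LR^{m+1-\beta}.
$$
The first bound shows that $f$ is continuous and $\|f\|_\infty\lesssim L$. Split $f$ into its parts with frequencies above and below $R$. By the second bound, the high-frequency part is $O(LR^{-\beta})$. By the third, the low-frequency part is within $O(LR^{-\beta})$ of its Taylor polynomial of degree $m$ on any cube of side $1/R$. Hence $f\in\mathcal A(\beta,CL)$. ∎
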